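# Differentially private release of incompatible quantum observables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study differentially private channels with quantum output, on which an analyst later measures one observable of her choice. Two $n$-qudit states, possibly entangled, are neighbouring if they agree outside one qudit. We construct a single $\varepsilon$-private channel that serves all the collective observables $\sum_i h^{(i)}$ with $\|h\|\le 1$. It perturbs the chosen outcome by independent noise of standard deviation $O(d/\varepsilon)$, where $d$ is the local dimension, for every $n$. In contrast, a classical output incurs error $\Omega(\sqrt n)$ already for qubits. We prove that the rate $d/\varepsilon$ is optimal when $\varepsilon$ is below an absolute constant and $n\ge d^2/\varepsilon$. Finally, we show that low sensitivity alone does not allow such a release. We construct two observables, each privately measurable with error $O(1/\varepsilon)$, such that every channel serving both has error $\Omega(n)$ under pure privacy and $\Omega(\sqrt n)$ under approximate privacy. These two bounds hold when the privacy parameters and the failure probability are below an absolute constant.

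## 1 Introduction

The Laplace mechanism releases a count with an error that does not grow with the size of the dataset [1]. Applied to a histogram, it also lets the curator publish before knowing which count will be requested. For quantum data, the possible requests need not commute, and no histogram contains all their answers.

Quantum differential privacy (DP) has been defined for states that are close in trace distance [2, 3] and for states that differ on one qudit [4]. Angrisani, Doosti and Kashefi [5] unified these notions and compared their cost on the observable $\sum_i Z_i$. They showed that a unital channel which is $\varepsilon$-DP for constant trace distance, or for unit Wasserstein distance, concentrates this observable around zero (Theorems 7.1 and 7.2 in [5]). For states that differ on few qubits, they extended the Laplace measurement of [4], whose error is independent of $n$ (Theorem 7.3 in [5]). That mechanism has a classical output and serves one observable, fixed in advance.

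Later work obtained private sensing at the Heisenberg limit, again for a fixed generator [6]. In the local model, where each record is privatised separately, the observable can be chosen afterwards [7]. However, independent noise on $n$ records adds fluctuations of order $\sqrt n$ to a sum, and sufficiently strong local privacy breaks entanglement [8]. To our knowledge, no previous private channel preserves even the pair $\sum_i X_i,\ \sum_i Z_i$ with error $o(\sqrt n)$ on all inputs.

### 1.1 Motivation: choosing the observable after the release

Suppose that a curator holds one copy of an $n$-qubit state, and that an analyst will measure the total spin along an axis unknown to the curator. If the curator measures anything and publishes the result, measurement uncertainty forces an error of order $\sqrt n$ [10]. This hides spin squeezing and every other effect below the shot noise. If the curator forwards the state, there is no error and no privacy.

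We ask whether a private channel can leave the choice to the analyst and still match the accuracy of the Laplace mechanism. We also ask whether low sensitivity suffices for this, as it does for any fixed number of classical queries.

### 1.2 Overview of main results

In this overview, neighbouring states agree outside one qudit, and the failure probability is a sufficiently small constant.

- **A Laplace channel.** One $\varepsilon$-DP channel releases all collective observables with error $O(d/\varepsilon)$ (Theorem 3.1). Its noise is an explicit weighted sum of discrete Laplace variables. Privacy holds even if the adversary keeps a system entangled with the input, as in [9]. For qubits, the output can be a synthetic $n$-qubit state (Corollary 3.1).
- **Matching lower bounds.** For $\varepsilon\le10^{-5}$ and $n\ge d^2/\varepsilon$, every $\varepsilon$-DP channel has error $\Omega(d/\varepsilon)$. Against an adversary with an entangled reference, the bound survives for $\delta\le\varepsilon/d$, provided that $n\ge d^2/\varepsilon^2$ (Theorem 4.1).
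- **Two observables that cannot be released together.** There are two observables of sensitivity one, diagonal in the computational and in the Hadamard basis respectively, that require error $\Omega(n)$ under $\varepsilon$-DP and $\Omega(\sqrt n)$ under $(\varepsilon,\delta)$-DP. Here $\varepsilon$ and $\delta$ are below an absolute constant (Theorem 5.1). The first bound has the same order as the error of ignoring the input.

Thus the positive result of [5] for neighbours at unrestricted trace distance extends to all collective observables at once, but not to arbitrary pairs of low-sensitivity observables. We leave open the case of general local Hamiltonians, and we do not study circuit complexity.

Several ideas come from earlier work. Our noise is a non-commutative analogue of the geometric and $K$-norm mechanisms [11, 12]. Tensoring with a random representation is a step of Biane's quantum random walk [13], which we analyse with the characteristic functions of [14]. Lemma 3.1 is a form of the fact that the regular representation absorbs tensor factors, which also underlies covariant codes built from reference frames [15].

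Theorem 4.1 adapts packing [12], random access code [16] and fingerprinting [17] arguments. Theorem 5.1 combines Lipschitz queries built from codes [18] with entanglement testing by expanders [19], using an expander in the spirit of [20]. Compression relative to a set of measurements, without privacy, was studied in [21].

### 1.3 Organisation of the paper

Section 2 defines private releases and recalls some representation theory. Section 3 constructs the Laplace channel. Section 4 proves its optimality and compares it with classical outputs. Section 5 gives the pair of observables, using two lemmas proved in Appendix A.

## 2 Background

### 2.1 Notation

Logarithms are natural and $\|\cdot\|$ is the operator norm. We write $\mathrm{tr}$ for the trace $\mathrm{Tr}$ divided by the dimension, and $\|T\|_2^2=\mathrm{tr}[T^\dagger T]$. For linear maps, $\Phi\preceq\Psi$ means that $\Psi-\Phi$ is completely positive.

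We consider $n$ qudits of dimension $d\ge2$. A Hermitian $d\times d$ matrix $h$ defines the *collective observable* $O_h=\sum_{i=1}^n h^{(i)}$, where $h^{(i)}$ acts on qudit $i$. We set $\mathcal F_d=\{O_h:\|h\|\le1\}$.

### 2.2 Private releases

We write $\rho\sim_\ell\sigma$ if $\mathrm{Tr}_I\rho=\mathrm{Tr}_I\sigma$ for some set $I$ of at most $\ell$ qudits. A channel $\mathcal A$ is $(\varepsilon,\delta)$-DP for $\sim_\ell$ if
$$\mathrm{Tr}[E\mathcal A(\rho)]\le e^\varepsilon\,\mathrm{Tr}[E\mathcal A(\sigma)]+\delta$$
for all $\rho\sim_\ell\sigma$ and $0\le E\le\mathbb 1$. The case $\delta=0$, called $\varepsilon$-DP, reads $\mathcal A(\rho)\le e^\varepsilon\mathcal A(\sigma)$. We say that $\mathcal A$ is private *with a reference* if the same holds for $\mathcal A\otimes\mathrm{id}_{\mathsf R}$, for every system $\mathsf R$. The set $I$ never includes $\mathsf R$.

In [5], two states are $(\Xi,\tau)$-neighbouring if they agree outside a set in $\Xi$ and have trace distance at most $\tau$. Our upper bounds therefore hold for every $\tau$ and every $\Xi$ whose sets have size at most $\ell$. Our lower bounds concern $\tau=1$, and use only sets of consecutive qudits.

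The following notion of accuracy is modelled on Theorem 7.3 in [5].

**Definition 2.1** (Release). A channel $\mathcal A$ is an *$(\alpha,\beta)$-release* of a family $\mathcal F$ if, for each $O\in\mathcal F$, there is a POVM on the output, with real outcome $Y_O$, such that
$$\Pr_{\mathcal A(\rho)}[\mathrm{dist}(Y_O,J)\le\alpha]\ \ge\ \Pr_\rho[O\in J]-\beta$$
for every state $\rho$ and every closed interval $J$, including points and half-lines.

The analyst receives one output and measures one member of $\mathcal F$. In the lower bounds we assume that the output is finite-dimensional. This loses nothing, since truncating the output is a post-processing that increases $\beta$ by an arbitrarily small amount.

### 2.3 Representations of the unitary group

We refer to [22] for the following facts. The irreducible representations $(u_\lambda,V_\lambda)$ of $U(d)$ are labelled by integer vectors $\lambda_1\ge\dots\ge\lambda_d$. Let $d_\lambda$ be the dimension, $\chi_\lambda$ the character, and $|\lambda|=\sum_j|\lambda_j|$. The dual of $\lambda$ is $(-\lambda_d,\dots,-\lambda_1)$.

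By *Pieri's rule*, $V_\mu\otimes\mathbb C^d$ contains only labels $\mu+e_j$, obtained by increasing one entry by one. For $0<q<1$, *Cauchy's identity* gives
$$\sum_{\mu:\ \mu_d\ge0}q^{|\mu|}d_\mu\chi_\mu(g)=\det(\mathbb 1-qg)^{-d}.\tag{1}$$

Let $u=\bigoplus_\lambda u_\lambda$ act on $\mathcal K=\bigoplus_\lambda V_\lambda$. A block-diagonal trace-class operator $T$ on $\mathcal K$ is determined by its *characteristic function* $\widehat T(g)=\mathrm{Tr}[Tu(g)]$. Indeed, by Schur orthogonality its blocks are
$$T_\lambda=d_\lambda\int\widehat T(g)\,u_\lambda(g)^\dagger\,dg.\tag{2}$$

Every unitary representation $\pi$ decomposes as $\bigoplus_\lambda V_\lambda\otimes M_\lambda$. Let $\mathcal S_\pi$ be the channel that measures $\lambda$, discards $M_\lambda$ and outputs $V_\lambda\subset\mathcal K$. Then
$$\widehat{\mathcal S_\pi(T)}(g)=\mathrm{Tr}[T\pi(g)].\tag{3}$$

## 3 A Laplace channel for collective observables

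Fix $0<q<1$. Define the weights
$$w_+(\mu)=(1-q)^{d^2}q^{|\mu|}\,\mathbf 1[\mu_d\ge0],\qquad w_-(\mu)=(1-q)^{d^2}q^{|\mu|}\,\mathbf 1[\mu_1\le0],$$
and the operators $\omega_\pm=\bigoplus_\mu w_\pm(\mu)\,d_\mu\mathbb 1_{V_\mu}$. By (1) and duality, these are states, with
$$\widehat\omega_\pm(g)=(1-q)^{d^2}\det(\mathbb 1-qg^{\pm1})^{-d}.\tag{4}$$

**Definition 3.1** (Laplace channel). With $\pi(g)=u(g)\otimes u(g)\otimes g^{\otimes n}$, set
$$\mathcal L_n(\rho)=\mathcal S_\pi(\omega_+\otimes\omega_-\otimes\rho).$$

For qubits, the channel couples the data to two spins of random length and keeps the total spin as a quantum system, together with a noisy particle count. The two noise states will give the two sides of the privacy inequality.

We first describe how the noise absorbs one qudit. For a $d\times d$ matrix $T$, let $\Phi_\mu^\lambda(T)$ be the block $\lambda$ of $\mathcal S_{u_\mu\otimes g}(\mathbb 1_{V_\mu}\otimes T)$. The map $\Phi_\mu^\lambda$ is completely positive, and it vanishes unless $\lambda=\mu+e_j$ for some $j$.

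**Lemma 3.1** (Absorption). *For all $\lambda$ and $T$,*
$$\sum_\mu d_\mu\Phi_\mu^\lambda(T)=d_\lambda\,\mathrm{Tr}[T]\,\mathbb 1_{V_\lambda}.$$

*Proof.* By (2) and (3),
$$\Phi_\mu^\lambda(T)=d_\lambda\int\chi_\mu(g)F(g)\,dg,\qquad F(g)=\mathrm{Tr}[Tg]\,u_\lambda(g)^\dagger.$$
If $f$ is the complex conjugate of the entry $(a,b)$ of some $u_\nu$, Schur orthogonality gives $\sum_\mu d_\mu\int\chi_\mu f\,dg=\delta_{ab}=f(\mathbb 1)$. Every entry of $F$ is a finite linear combination of such functions. Hence the sum in the statement equals $d_\lambda F(\mathbb 1)$. ∎

**Lemma 3.2** (Removing one qudit). *For every $i\in[n]$,*
$$q\,\mathcal L_{n-1}\circ\mathrm{Tr}_i\ \preceq\ \mathcal L_n\ \preceq\ q^{-1}\mathcal L_{n-1}\circ\mathrm{Tr}_i.$$

*Proof.* Consider the one-qudit channels $\Phi_\pm(T)=\mathcal S_{u\otimes g}(\omega_\pm\otimes T)$ and $\Psi_\pm(T)=\mathrm{Tr}[T]\,\omega_\pm$. By definition and by Lemma 3.1, respectively,
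$$\Phi_\pm=\bigoplus_\lambda\sum_\mu w_\pm(\mu)\,d_\mu\Phi_\mu^\lambda,\qquad\Psi_\pm=\bigoplus_\lambda\sum_\mu w_\pm(\lambda)\,d_\mu\Phi_\mu^\lambda.$$
We compare the coefficients for $\lambda=\mu+e_j$.

- If $w_+(\mu)\ne0$, both labels have non-negative entries, so $w_+(\lambda)=q\,w_+(\mu)$.
- If $w_-(\lambda)\ne0$, both labels have non-positive entries, so $w_-(\mu)=q\,w_-(\lambda)$.

Since all weights are non-negative, we obtain
$$\Phi_+\preceq q^{-1}\Psi_+,\qquad q\,\Psi_-\preceq\Phi_-.\tag{5}$$

Now let $\mathcal G_\pm(T)=\mathcal S_{u\otimes u\otimes g^{\otimes(n-1)}}(\omega_\mp\otimes T)$. With $\Phi_\pm$ and $\Psi_\pm$ acting on qudit $i$, for either sign we have
$$\mathcal L_n=\mathcal G_\pm\circ(\Phi_\pm\otimes\mathrm{id}),\qquad\mathcal L_{n-1}\circ\mathrm{Tr}_i=\mathcal G_\pm\circ(\Psi_\pm\otimes\mathrm{id}).$$
To check this, apply both sides to a product $T\otimes T'$. In the first identity, both outputs are block-diagonal with characteristic function $\widehat\omega_+(g)\widehat\omega_-(g)\,\mathrm{Tr}[Tg]\,\mathrm{Tr}[T'g^{\otimes(n-1)}]$. In the second, $\mathrm{Tr}[T]$ replaces $\mathrm{Tr}[Tg]$.

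By (5), the plus sign gives the upper bound and the minus sign gives the lower bound. ∎

**Theorem 3.1** (Private release of all collective observables). *Let $n,\ell\ge1$, $\varepsilon>0$ and $q=e^{-\varepsilon/(2\ell)}$.*

1. *The channel $\mathcal L_n$ is $\varepsilon$-DP for $\sim_\ell$, also with a reference.*
2. *Let $h$ be Hermitian, with eigenvalues $h_1,\dots,h_d$. There is an observable $\widetilde O_h$ on $\mathcal K$ whose outcome on $\mathcal L_n(\rho)$ is distributed, for every $\rho$, as the outcome of $O_h$ on $\rho$ plus the independent noise*
$$\xi_h=\sum_{j,k=1}^d h_jL_{jk}.$$
*Here the $L_{jk}$ are independent, and $\Pr[L_{jk}=s]=\frac{1-q}{1+q}q^{|s|}$ for $s\in\mathbb Z$.*
3. *The noise has mean zero and variance at most $8\ell^2d\,\mathrm{Tr}[h^2]/\varepsilon^2$. For every $\beta\in(0,1)$, the channel is an $(\alpha,\beta)$-release of $\mathcal F_d$ with*
$$\alpha=\frac{2\ell d}{\varepsilon}\log\frac{15}{\beta}.$$

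*Proof.* Suppose that $\mathrm{Tr}_I\rho=\mathrm{Tr}_I\sigma$ with $|I|\le\ell$. Iterating Lemma 3.2 gives
$$\mathcal L_n(\rho)\le q^{-|I|}\mathcal L_{n-|I|}(\mathrm{Tr}_I\rho)\le q^{-2|I|}\mathcal L_n(\sigma)\le e^\varepsilon\mathcal L_n(\sigma).$$
The lemma holds in the completely positive order, so the same chain is valid with a reference.

For the second claim, define $\widetilde O_h$ by $e^{it\widetilde O_h}=u(e^{ith})$. By (3) and (4),
$$\mathrm{Tr}\big[\mathcal L_n(\rho)e^{it\widetilde O_h}\big]=\mathrm{Tr}\big[\rho e^{itO_h}\big]\prod_{j=1}^d\left(\frac{(1-q)^2}{|1-qe^{ith_j}|^2}\right)^{d}.$$
The product is the characteristic function of $\xi_h$.

For the third claim, put $\theta=\varepsilon/(2\ell)$. Each $L_{jk}$ is symmetric, with variance $1/(2\sinh^2(\theta/2))\le2/\theta^2$. This gives the variance bound. For $|s|\le\theta/2$, convexity of $\sinh$ on $[0,\infty)$ yields
$$\mathbb E\,e^{sL_{jk}}=\left(1-\frac{\sinh^2(s/2)}{\sinh^2(\theta/2)}\right)^{-1}\le\left(1-\frac{s^2}{\theta^2}\right)^{-1}\le e^{2s^2/\theta^2}.$$
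If $\|h\|\le1$, it follows that $\mathbb E\,e^{\pm\theta\xi_h/d}\le e^2$. By Markov's inequality, $\Pr[|\xi_h|>\alpha]\le2e^{2-\theta\alpha/d}\le\beta$. ∎

### 3.1 Private synthetic qubits

For qubits, the output can be returned in the format of the input. The analyst then performs the measurement she would have performed on the original data.

**Corollary 3.1.** *For all $n,\ell\ge1$ and $\varepsilon>0$, there is a channel $\mathcal A$ from $n$ qubits to $n$ qubits, $\varepsilon$-DP for $\sim_\ell$, with the following property. For every $\rho$ and every traceless $h$ with $\|h\|\le1$, the outcomes of $O_h$ on $\rho$ and on $\mathcal A(\rho)$ can be coupled with expected absolute difference at most $1+22\ell/\varepsilon$.*

*Proof.* Apply $\mathcal L_n$ and read the label $\lambda$. As a representation of $SU(2)$, the space $V_\lambda$ is the symmetric subspace of $m=\lambda_1-\lambda_2$ qubits, on which $\widetilde O_h=\sum_{i\le m}h^{(i)}$.

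If $m>n$, discard $m-n$ qubits. Otherwise append singlets, and one maximally mixed qubit if $n-m$ is odd. This is a post-processing, so privacy is preserved. Singlets contribute zero to $O_h$. Measuring $h$ on every qubit therefore couples the outcomes before and after this step within $\max\{1,m-n\}$.

The states $\omega_\pm$ are mixtures over labels $\mu^\pm$, and addition of angular momenta gives $m\le n+|\mu^+|+|\mu^-|$. Taking $g$ scalar in (4) shows that $|\mu^\pm|$ is a sum of four geometric variables, with total mean $4q/(1-q)\le4/\theta$. Finally, $\mathbb E|\xi_h|\le\sqrt8/\theta$. Composing the two couplings gives at most $1+11/\theta$. ∎

## 4 The cost of a private release

### 4.1 Optimality of the Laplace channel

For diagonal $h$, a noisy histogram has error $O(\sqrt d/\varepsilon)$ when $\ell=1$. We show that the further factor $\sqrt d$ in Theorem 3.1 is necessary. We will use the following fact twice.

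**Lemma 4.1.** *Let $z\in\{\pm1\}^N$ be uniform and $S=N^{-1/2}\sum_iz_i$. If $\Pr[\,|Y-S|\le\frac1{10}\mid z]\ge\frac9{10}$ for all $z$, then $\mathbb E[S\,\mathrm{sgn}\,Y]\ge\frac14$.*

*Proof.* We always have $S\,\mathrm{sgn}\,Y\ge-|S|$. When $|Y-S|\le\frac1{10}$, we have $S\,\mathrm{sgn}\,Y\ge|S|-\frac15$. So the expectation is at least $\frac45\mathbb E|S|-\frac15$. Since $\mathbb ES^2=1$ and $\mathbb ES^4\le3$, Hölder's inequality gives $\mathbb E|S|\ge1/\sqrt3$. ∎

**Theorem 4.1** (Optimal dependence on the dimension). *Let $0<\varepsilon\le10^{-5}$ and $\beta<1/10$, and let $\mathcal A$ be an $(\alpha,\beta)$-release of $\mathcal F_d$.*

1. *If $\mathcal A$ is $\varepsilon$-DP for $\sim_\ell$ and $n\ge\ell d^2/\varepsilon$, then $\alpha\ge\ell d/(500\varepsilon)$.*
2. *If $\mathcal A$ is $(\varepsilon,\delta)$-DP for $\sim_1$ with a reference, $\delta\le\varepsilon/d$ and $n\ge d^2/\varepsilon^2$, then $\alpha\ge d/(500\varepsilon)$.*

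*Proof.* Let $r$ be the largest power of two not exceeding $d$, and keep each qudit in a fixed subspace $\mathbb C^r$. Let $P_1,\dots,P_m$ be the non-identity Pauli matrices on it, extended by zero. Then $m=r^2-1$ and $0.43\,d\le\sqrt m\le d$. Write $Y_a$ for the analyst's estimate of $O_{P_a}$.

In both parts we use $N$ active qudits, with $N\equiv n\pmod r$. The others are split into groups of $r$, each in the totally antisymmetric state. As $P_a$ is traceless, these groups contribute exactly zero to $O_{P_a}$.

*Part 1.* Choose $N$ in $[\ell m/(11\varepsilon),\ \ell m/(10\varepsilon)]$. This is possible because the interval is longer than $r$, and it gives $9000\,m\le N\le n$. For uniform $x\in\{\pm1\}^m$, put every active qudit in the state
$$\sigma_x=\frac{25}{26\,r}\Big(\mathbb 1+\frac1{5\sqrt m}\sum_bx_bP_b\Big)^2,$$
and call the resulting input $\rho_x$. Expanding the square,
$$\mathrm{Tr}[P_a\sigma_x]=\frac{25}{26}\Big(\frac{2x_a}{5\sqrt m}+\frac{Q_a}{25m}\Big),\qquad Q_a=\sum_{b,c}x_bx_c\,\mathrm{tr}[P_aP_bP_c].$$
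The terms with $b=c$ vanish, and each $b$ has at most one $c$ giving a non-zero trace. So $Q_a$ has at most $m/2$ distinct monomials, with coefficients of modulus at most $2$. Hence $\mathbb EQ_a^2\le2m$.

With probability at least $0.92$ we thus have $|Q_a|\le5\sqrt m$, and then $x_a\mathrm{Tr}[P_a\sigma_x]\ge1/(6\sqrt m)$. The variance of $O_{P_a}$ on $\rho_x$ is at most $N$. For such $x$, Chebyshev's inequality gives
$$\Pr_{\rho_x}\Big[x_aO_{P_a}<\frac N{12\sqrt m}\Big]\le\frac{144m}N\le0.02.$$

Suppose that $\alpha<N/(12\sqrt m)$. Then $\mathrm{sgn}\,Y_a=x_a$ with probability at least $0.8$, for each $a$. Let $\mathsf B$ be the output system and $H_2$ the binary entropy. By independence of the $x_a$, data processing and Fano's inequality,
$$I(x:\mathsf B)\ge\sum_aI(x_a:\mathsf B)\ge m\big(\log2-H_2(0.2)\big)\ge0.19\,m.$$
On the other hand, $\rho_x$ reaches any fixed $\rho_{x'}$ in $\lceil N/\ell\rceil$ neighbouring steps. So $\mathcal A(\rho_x)\le e^{\varepsilon\lceil N/\ell\rceil}\mathcal A(\rho_{x'})$, and
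$$I(x:\mathsf B)\le\mathbb E_xD\big(\mathcal A(\rho_x)\|\mathcal A(\rho_{x'})\big)\le\varepsilon\lceil N/\ell\rceil\le0.1\,m+\varepsilon.$$
This is a contradiction. Therefore $\alpha\ge\ell\sqrt m/(132\varepsilon)\ge\ell d/(500\varepsilon)$.

*Part 2.* Choose $N$ in $[m/(400\varepsilon^2),\ m/(300\varepsilon^2)]$, and suppose that $\alpha\le\sqrt N/10$. Let each active qudit $i$ be maximally entangled with an $r$-dimensional reference $\mathsf R_i$. Measuring the transpose $P_a^{\mathsf T}$ on all the references gives uniform signs $z_i$. It leaves the input in the eigenspace of $O_{P_a}$ with eigenvalue $\sum_iz_i$.

Let $D_a$ be the Hermitian contraction on $\mathsf B$ whose expectation is that of $\mathrm{sgn}\,Y_a$. Set $T_i=\sum_a(P_a^{\mathsf T})_{\mathsf R_i}\otimes D_a$, so that $\|T_i\|\le m$. By Lemma 4.1,
$$\sum_{i=1}^N\langle T_i\rangle\ge m\sqrt N/4.$$

Now replace qudit $i$ by a fresh maximally mixed state of $\mathbb C^r$. On this neighbouring input, $\mathsf R_i$ is maximally mixed and independent of $\mathsf B$. Hence $T_i$ has mean zero and second moment $\sum_a\langle D_a^2\rangle\le m$. Its positive and negative parts $T_i^\pm$ have equal means, at most $\sqrt m/2$.

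Applying privacy to the effects $T_i^\pm/m$, we find that on the original input
$$\langle T_i\rangle\le\sinh(\varepsilon)\sqrt m+2\delta m\le4\varepsilon\sqrt m.$$
The last two displays give $N\ge m/(256\varepsilon^2)$, a contradiction. Therefore $\alpha>\sqrt m/(200\varepsilon)\ge d/(500\varepsilon)$. ∎

### 4.2 Comparison with classical outputs

The next statement is a version of the known measurement uncertainty for angular momentum [10]. We include a proof for our notion of accuracy. It assumes no privacy.

**Proposition 4.1.** *Let $\mathcal A$ be an entanglement-breaking channel on $n$ qubits, for instance a measurement. If $\mathcal A$ is an $(\alpha,\beta)$-release of $\{O_X,O_Z\}$ with $\beta<1/100$, then $\alpha\ge\sqrt n/7$.*

*Proof.* The channel measures and prepares, so the two estimates $Y_1,Y_2$ are marginals of one POVM. Restrict it to the symmetric subspace and take a Naimark isometry $W$. On the dilation, the unitaries $v_k=e^{itY_k}$ commute.

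Let $U_1=e^{itO_X}$ and $U_2=e^{itO_Z}$. Evaluating in an eigenbasis of the corresponding observable gives $\|v_kW-WU_k\|_2^2\le t^2\alpha^2+4\beta$. By the triangle inequality,
$$\|U_1U_2-U_2U_1\|_2^2\le16\,(t^2\alpha^2+4\beta).$$
The group commutator of $e^{itX}$ and $e^{itZ}$ has eigenvalues $e^{\pm i\vartheta}$, where $\sin(\vartheta/2)=\sin^2t$. Its trace on the symmetric subspace is $\sin((n+1)\vartheta)/\sin\vartheta$.

Choose $t\in(0,\pi/2)$ such that $\vartheta=\pi/(n+1)$. This trace then vanishes, so the left-hand side above equals $2$. Moreover, $t^2\le\frac{\pi^2}4\sin^2t\le4/n$. Hence $\alpha^2\ge0.085\,n/4\ge n/49$. ∎

For example, take $d=2$, $\ell=\varepsilon=1$ and $\beta=1/200$. The Laplace channel has $\alpha\le33$ for all $n$, while a classical output has $\alpha>1400$ for $n=10^8$. The proposition also shows that, for any fixed $\varepsilon>0$ and large $n$, the qubit Laplace channel is not entanglement-breaking.

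## 5 Two observables that cannot be released together

A function on $\{0,1\}^n$ has *sensitivity one* if flipping one bit changes it by at most one. Two such functions of the same measured string can be released with error $O(1/\varepsilon)$, by composition. This fails when they refer to different product bases. We write $H$ for the Hadamard gate applied to every qubit of a register.

**Theorem 5.1** (No joint release). *There is an absolute constant $c>0$ such that, for all sufficiently large $n$, there are functions $f_Z,f_X:\{0,1\}^n\to\mathbb R$ of sensitivity one for which the observables*
$$A=\sum_wf_Z(w)|w\rangle\langle w|,\qquad B=\sum_wf_X(w)\,H|w\rangle\langle w|H$$
*have the following properties with respect to $\sim_1$.*

1. *For all $\varepsilon>0$ and $\beta\in(0,1)$, each of $A$ and $B$ has an $\varepsilon$-DP $(\varepsilon^{-1}\log(1/\beta),\beta)$-release.*
2. *No $c$-DP channel is a $(cn,c)$-release of $\{A,B\}$.*
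3. *No $(c,c)$-DP channel is a $(c\sqrt n,c)$-release of $\{A,B\}$.*

The proof uses two measurements with a bounded number of outcomes, such that any channel preserving both must preserve a whole quantum register. Let $\phi$ be the standard maximally entangled state, and let $F_e(\mathcal T)=\mathrm{Tr}[\phi\,(\mathrm{id}\otimes\mathcal T)(\phi)]$ be the entanglement fidelity. The next two lemmas are proved in Appendix A.

**Lemma 5.1** (An expander in two bases). *There are absolute constants $k$ and $\kappa>0$ such that, for every $K\ge2$, there are $K$-qubit unitaries $U_1,\dots,U_k$ satisfying*
$$\sum_a\|U_aTU_a^\dagger-T\|_2^2\ge\kappa\,\|T\|_2^2\quad\text{for all traceless }T.$$
*Each $U_a$ is diagonal in the computational or in the Hadamard basis, with eigenvalues in $\{\pm1,\pm i\}$.*

**Lemma 5.2** (Recovery). *Let $\mathcal C$ be a channel on $K$ qubits and $\gamma\in[0,1]$. Suppose that contractions $D_a$ on its output satisfy $\mathrm{Re}\,\mathrm{tr}[U_a^\dagger\mathcal C^\dagger(D_a)]\ge1-\gamma$ for all $a$. Then some channel $\mathcal P$ satisfies $F_e(\mathcal P\circ\mathcal C)\ge1-4k\gamma/\kappa$.*

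*Proof of Theorem 5.1.* We use the existence of CSS codes with linear dimension and distance [23], in the following form. There is a constant $c_1>0$ such that, for large $n$ and $K=\lfloor c_1n\rfloor$, there is an isometry $E$ from $K$ to $n-K$ qubits with these properties. For $z\in\{0,1\}^K$, the vectors $E|z\rangle$ and $HEH|z\rangle$ are supported on sets of strings $\mathcal Z_z$ and $\mathcal X_z$. For $z\ne z'$, the sets $\mathcal Z_z,\mathcal Z_{z'}$ are at Hamming distance at least $K$, and so are $\mathcal X_z,\mathcal X_{z'}$.

*The observables.* Let $M=4^k$. Let $\Lambda_Z(z)\in\{0,\dots,M-1\}$ list, in base four, the eigenvalues on $|z\rangle$ of those $U_a$ that are diagonal in the computational basis. Let $\Lambda_X(z)$ list the eigenvalues of the other $U_a$ on $H|z\rangle$.

The last $K$ qubits hold a string $x$. Put $s(x,z)=\sum_j(-1)^{x_j+z_j}$ and define
$$f_Z(y,x)=\frac{4K\Lambda_Z(z)+s(x,z)}{4M}\quad(y\in\mathcal Z_z),\qquad f_X(y,x)=\frac{K\Lambda_X(z)}M\quad(y\in\mathcal X_z).$$
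For fixed $z$, flipping a bit of $x$ changes these values by at most $1/(2M)$. Changing $z$ changes them by at most $K$ in total, and requires at least $K$ flips. Both functions are thus 1-Lipschitz on their domains.

Extend each function to the cube by $f(w)=\min_{w'}\{f(w')+d_H(w,w')\}$, where $w'$ ranges over its domain and $d_H$ is the Hamming distance. The extensions have sensitivity one.

*Part 1.* Measure every qubit in the relevant basis, evaluate the function, and add Laplace noise of scale $1/\varepsilon$. States that agree outside qubit $i$ give the same distribution to the other $n-1$ bits. Given those bits, the function lies in an interval of length one, so the output densities differ by a factor of at most $e^\varepsilon$. Accuracy follows from the Laplace tail.

*Recovering the logical qubits.* Let $\mathcal A$ be an $(\alpha,\beta)$-release of $\{A,B\}$ with $\alpha<K/(4M)$ and $\beta<1/10$. Define
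$$\mathcal C_x(\rho)=\mathcal A\big(E\rho E^\dagger\otimes|x\rangle\langle x|\big),\qquad\mathcal C=\mathbb E_x\,\mathcal C_x,$$
with $x$ uniform. The vectors $E|z\rangle\otimes|x\rangle$ and $EH|z\rangle\otimes|x\rangle$ are eigenvectors of $A$ and $B$, respectively. On these inputs, rounding $MY_A/K$ or $MY_B/K$ to the nearest integer returns $\Lambda_Z(z)$ or $\Lambda_X(z)$ with probability at least $1-\beta$.

Reading one digit gives a POVM $\{N_\zeta\}$ that guesses the eigenvalue $\zeta$ of $U_a$. The operator $D_a=\sum_\zeta\zeta N_\zeta$ is a contraction, being the compression of a unitary. Computing the trace in the basis that diagonalises $U_a$ gives $\mathrm{Re}\,\mathrm{tr}[U_a^\dagger\mathcal C^\dagger(D_a)]\ge1-2\beta$. By Lemma 5.2, some channel $\mathcal P$ satisfies
$$F_e(\mathcal P\circ\mathcal C)\ge1-\nu,\qquad\nu=8k\beta/\kappa.\tag{6}$$

*Part 2.* Suppose that $\mathcal A$ is also $\varepsilon$-DP. Replacing the qubits by maximally mixed ones, one at a time, shows that $\mathcal A(\rho)\le e^{\varepsilon n}\sigma_0$ for all $\rho$, where $\sigma_0=\mathcal A(\mathbb 1/2^n)$. Since $\phi\le\sum_z|zz\rangle\langle zz|$,
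$$F_e(\mathcal P\circ\mathcal C)\le\mathbb E_z\langle z|\mathcal P\circ\mathcal C(|z\rangle\langle z|)|z\rangle\le e^{\varepsilon n}\,\mathbb E_z\langle z|\mathcal P(\sigma_0)|z\rangle=e^{\varepsilon n}2^{-K}.$$
For $\varepsilon\le c_1/2$, $\nu\le1/2$ and large $n$, this contradicts (6).

*Part 3.* Suppose instead that $\mathcal A$ is $(\varepsilon,\delta)$-DP and $\alpha\le\sqrt K/(40M)$. We show that the system discarded by $\mathcal P$ reveals too much about $x$. We use the following inequality, valid for Hermitian $T$ and states at trace distance at most $\Delta$:
$$|\mathrm{Tr}[T(\rho-\sigma)]|\le\sqrt{2\Delta\,\mathrm{Tr}[T^2(\rho+\sigma)]}.\tag{7}$$
It follows by measuring $T$ and applying Cauchy–Schwarz to the two outcome distributions.

Let $W$ be a Stinespring isometry of $\mathcal P$, with recovered register $\mathsf L$ and environment $\mathsf J$. Store a uniform $x$ in a register $\mathsf X$. Send half of $\phi$ through $\mathcal C_x$ and $W$, and keep the other half in $\mathsf R$. Call the resulting state $\Theta$.

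By (6), $\mathrm{Tr}[\phi_{\mathsf{RL}}\Theta]\ge1-\nu$. By the gentle measurement lemma [24], projecting onto $\phi_{\mathsf{RL}}$ and normalising moves $\Theta$, and hence its marginal, by at most $\sqrt\nu$ in trace distance. So $\Theta$ is within $2\sqrt\nu$ of
$$\Theta'=\phi_{\mathsf{RL}}\otimes\Theta_{\mathsf{XJ}},\qquad\Theta_{\mathsf{XJ}}=\mathbb E_x\,|x\rangle\langle x|\otimes\eta_x.$$
Here $\eta_x$ is a fixed post-processing of $\mathcal C_x(\mathbb 1/2^K)$. By privacy, flipping one bit of $x$ moves $\eta_x$ by at most $1-e^{-\varepsilon}+\delta\le\varepsilon+\delta$ in trace distance.

Put $S(x,z)=s(x,z)/\sqrt K$ and $Y=(4MY_A-4K\widehat\Lambda)/\sqrt K$, where $\widehat\Lambda$ is the integer nearest to $MY_A/K$. On the input $E|z\rangle\otimes|x\rangle$, we have $|Y-S|\le1/10$ with probability at least $1-\beta$. Let $D$ be the Hermitian contraction representing $\mathrm{sgn}\,Y$, and set
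$$T=\sum_{x,z}S(x,z)\,|x,z\rangle\langle x,z|_{\mathsf{XR}}\otimes WDW^\dagger.$$
Lemma 4.1 gives $\mathrm{Tr}[T\Theta]\ge1/4$. The second moment of $T$ is at most $\mathbb ES^2=1$ in both $\Theta$ and $\Theta'$. By (7),
$$\mathrm{Tr}[T\Theta']\ge\tfrac14-3\nu^{1/4}.\tag{8}$$

We now bound this quantity from above. Define the Hermitian operators $D_z=\langle z|_{\mathsf L}WDW^\dagger|z\rangle_{\mathsf L}$ and $G_j=\mathbb E_z(-1)^{z_j}D_z$ on $\mathsf J$. By Parseval's identity, $\sum_jG_j^2\le\mathbb E_zD_z^2\le\mathbb 1$. With $\bar\eta=\mathbb E_x\eta_x$,
$$\begin{aligned}\mathrm{Tr}[T\Theta']&=\frac1{2\sqrt K}\sum_j\mathbb E_x(-1)^{x_j}\,\mathrm{Tr}\big[G_j(\eta_x-\eta_{x\oplus e_j})\big]\\&\le\frac1{\sqrt K}\sum_j\sqrt{(\varepsilon+\delta)\,\mathrm{Tr}[G_j^2\bar\eta]}\ \le\ \sqrt{\varepsilon+\delta}.\end{aligned}$$
The first inequality uses (7) and Jensen's inequality, and the second is Cauchy–Schwarz. This contradicts (8) whenever $\sqrt{\varepsilon+\delta}+3\nu^{1/4}<1/4$.

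Since $c_1$, $k$ and $\kappa$ are absolute constants, one sufficiently small $c$ meets all the conditions used in Parts 2 and 3. ∎

## References

[1] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

[2] L. Zhou, M. Ying. Differential privacy in quantum computation. CSF, 2017.

[3] C. Hirche, C. Rouzé, D. Stilck França. Quantum differential privacy: an information theory perspective. arXiv:2202.10717.

[4] S. Aaronson, G. N. Rothblum. Gentle measurement of quantum states and differential privacy. STOC, 2019.

[5] A. Angrisani, M. Doosti, E. Kashefi. A unifying framework for differentially private quantum algorithms. arXiv:2307.04733.

[6] D. J. Spencer, K. Shi, E. T. Khabiboulline, G. Alagic, A. V. Gorshkov. Differentially private quantum sensor networks. arXiv:2607.06521.

[7] T. Nuradha, S. Bhalerao, F. Leditzky. Privacy-utility tradeoffs with quantum local differential privacy. arXiv:2602.10510.

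[8] S. Bhalerao, T. Nuradha, F. Leditzky. High quantum local differential privacy breaks entanglement. arXiv:2609.13418.

[9] C. Li, J. Guan, M. Ying. Entanglement-assisted quantum differential privacy. arXiv:2611.25775.

[10] L. Dammeier, R. Schwonnek, R. F. Werner. Uncertainty relations for angular momentum. New J. Phys. 17, 2015.

[11] A. Ghosh, T. Roughgarden, M. Sundararajan. Universally utility-maximizing privacy mechanisms. STOC, 2009.

[12] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC, 2010.

[13] P. Biane. Quantum random walk on the dual of SU(n). Probab. Theory Related Fields 89, 1991.

[14] I. Marvian, R. W. Spekkens. The theory of manipulations of pure state asymmetry I. New J. Phys. 15, 2013.

[15] P. Hayden, S. Nezami, S. Popescu, G. Salton. Error correction of quantum reference frame information. PRX Quantum 2, 2021.

[16] A. Nayak. Optimal lower bounds for quantum automata and random access codes. FOCS, 1999.

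[17] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.

[18] A. De. Lower bounds in differential privacy. TCC, 2012.

[19] D. Aharonov, A. W. Harrow, Z. Landau, D. Nagaj, M. Szegedy, U. Vazirani. Local tests of global entanglement and a counterexample to the generalized area law. FOCS, 2014.

[20] D. Gross, J. Eisert. Quantum Margulis expanders. Quantum Inf. Comput. 8, 2008.

[21] A. Bluhm, L. Rauber, M. M. Wolf. Quantum compression relative to a set of measurements. Ann. Henri Poincaré 19, 2018.

[22] D. Bump. *Lie Groups*. Springer, second edition, 2013.

[23] A. R. Calderbank, P. W. Shor. Good quantum error-correcting codes exist. Phys. Rev. A 54, 1996.

[24] M. M. Wilde. *Quantum Information Theory*. Cambridge University Press, second edition, 2017.

[25] M. Kassabov, A. Lubotzky, N. Nikolov. Finite simple groups as expanders. PNAS 103, 2006.

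[26] A. Lubotzky. Finite simple groups of Lie type as expanders. J. Eur. Math. Soc. 13, 2011.

[27] H. Barnum, E. Knill. Reversing quantum dynamics with near-optimal quantum and classical fidelity. J. Math. Phys. 43, 2002.

## A Recovering a register from two measurements

### A.1 Proof of Lemma 5.1

Let $\mathbb F$ be the field with $2^K$ elements. We use the uniform expansion of $SL_2(\mathbb F)$ (Theorem 1 and Proposition 2 in [25]; see also [26]). There are absolute constants $k_0,C_0$ and a set of at most $k_0$ generators with the following property. In any unitary representation, a vector moved by at most $\gamma$ by each generator is moved by at most $C_0\gamma$ by every group element.

Each generator is a product of at most four elementary matrices, which act on $\mathbb F^2$ as $(a,b)\mapsto(a,b+ta)$ or $(a,b)\mapsto(a+tb,b)$. We implement these matrices on Pauli strings.

Label the string $X^aZ^b$ by $(a,b)\in\mathbb F^2$, writing $a$ in a basis $(e_i)$ of $\mathbb F$ over $\mathbb F_2$ and $b$ in the trace-dual basis. Multiplication by $t$, from the first coordinates to the second, has the symmetric binary matrix $\Gamma_{ij}=\mathrm{Tr}_{\mathbb F/\mathbb F_2}(te_ie_j)$. The matrix in the other direction is symmetric for the same reason.

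For symmetric $\Gamma$, consider the unitary $|z\rangle\mapsto i^{z^{\mathsf T}\Gamma z}|z\rangle$, with the exponent computed over the integers. It conjugates $X^aZ^b$ to $X^aZ^{b+\Gamma a}$, up to a phase. Its Hadamard conjugate gives $X^{a+\Gamma b}Z^b$. Let the $U_a$ be the resulting unitaries for our elementary matrices, together with $Z_1$, padded with identities to a total of $k=4k_0+1$.

Let $T$ be traceless with $\|T\|_2=1$, and put $\gamma=\max_a\|U_aTU_a^\dagger-T\|_2$. The moduli of the Pauli coefficients of $T$ form a unit vector $p$ indexed by $\mathbb F^2\setminus\{0\}$. Each of our elementary matrices moves $p$ by at most $\gamma$. Hence every group element moves it by at most $4C_0\gamma$.

The action on $\mathbb F^2\setminus\{0\}$ is transitive. Averaging over the group, $p$ is within $4C_0\gamma$ of a constant vector, whose norm is at least $1-4C_0\gamma$. At least half of the non-identity strings anticommute with $Z_1$, so
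$$\gamma\ge\|Z_1TZ_1-T\|_2\ge2\Big(\frac{1-4C_0\gamma}{\sqrt2}-4C_0\gamma\Big).$$
It follows that $\gamma\ge1/(1+14C_0)$. We may take $\kappa=(1+14C_0)^{-2}$. ∎

### A.2 Proof of Lemma 5.2

Let $\Sigma=\mathcal C(\mathbb 1)$. Its support contains that of every output, so we may compress the $D_a$ to it. On this support, take the transpose channel [27]
$$\mathcal P(T)=\mathcal C^\dagger(\Sigma^{-1/2}T\Sigma^{-1/2}),$$
and extend it arbitrarily to a channel on the whole output space. Put $\mathcal T=\mathcal P\circ\mathcal C$.

Cauchy–Schwarz, applied to $\Sigma^{-1/4}\mathcal C(U_a)\Sigma^{-1/4}$ and $\Sigma^{1/4}D_a\Sigma^{1/4}$, gives
$$\big|\mathrm{Tr}[\mathcal C(U_a)^\dagger D_a]\big|^2\le\mathrm{Tr}[U_a^\dagger\mathcal T(U_a)]\ \mathrm{Tr}[D_a^\dagger\Sigma^{1/2}D_a\Sigma^{1/2}].$$
The last factor is at most $\mathrm{Tr}\,\Sigma=2^K$. Therefore $\mathrm{tr}[U_a^\dagger\mathcal T(U_a)]\ge(1-\gamma)^2\ge1-2\gamma$.

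Let $T_j$ be Kraus operators of $\mathcal T$. Then $\sum_j\|T_j\|_2^2=1$ and $F_e(\mathcal T)=\sum_j|\mathrm{tr}\,T_j|^2$. For each $a$,
$$\sum_j\|U_aT_jU_a^\dagger-T_j\|_2^2=2-2\,\mathrm{tr}[U_a^\dagger\mathcal T(U_a)]\le4\gamma.$$
Sum over $a$ and apply Lemma 5.1 to the traceless part of each $T_j$. This gives $\kappa\,(1-F_e(\mathcal T))\le4k\gamma$. ∎
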